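# Abstraction, Termination, and Clocks: Optimal Planning with Options Whose Lengths Are Never Observed

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

**High-level motivation:** An agent that hands control to an option would like to hear back only where the option ended. Discounting seems to forbid this. The value of the exit state is multiplied by $\gamma^k$, where $k$ counts primitive steps, so the finest unit of time reaches every level of a hierarchy. Winder and Abel [1] asked for decision making that does not depend on $k$, and proposed replacing it by its mean $\kappa$. They treat the result as an approximation and bound its error using $\beta_{\min}$, the smallest termination probability of the option.

**Problem statement:** We ask whether anything has to be lost. *Suppose the agent has no clock at all, and sees only the states in which its options start and stop. Can it still find the policy that is optimal under true discounting, and how many more option calls does it need?*

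It can whenever $\beta_{\min}>0$. Compared with an agent that also sees $k$, its minimax number of calls grows by the factor
$$\Lambda=1+\frac{1-\gamma}{\beta_{\min}},$$
up to constants and logarithms. In particular, the clock is unnecessary at no loss in rate once options stop at random about once per horizon.

**Treatments of time.** The closest earlier work falls into five groups.

- *Geometric discounting.* The multi-time model [3] is exact. Its learning guarantees assume that durations are observed [12, 13]. For primitive actions, the minimax rate with a generative model is $(1-\gamma)^{-3}\varepsilon^{-2}$ per state–action pair [10, 11].
- *Naive discounting.* Abstract MDPs [4] count abstract steps, which changes the objective.
- *Expected-length discounting.* The model of [1] was developed in [2], where it is shown to be a biased estimate of the multi-time model with bounded deviation. Its parameter $\kappa$ is learned from observed lengths.
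- *Undiscounted exit models.* The termination critic [5] learns these from whole trajectories in order to train termination functions. The ratio of exit probability to termination probability, which we also use, appears there as a visitation weight.
- *Chains observed at random times.* Duffie and Glynn [8] and Barsotti et al. [9] estimate a process from such observations, with asymptotic guarantees. The underlying algebra is the resolvent equation for state-dependent killing [7].

## 2 Summary of Findings

1. **The expected-length model can be decoded exactly.** Given the termination function, it determines the multi-time model in every MDP if and only if at most one state has termination probability zero. The exit distribution alone suffices if and only if no state does.

2. **Each level of temporal abstraction costs a factor $\Lambda$.** Let $H=1/(1-\gamma)$ and $D=1+\gamma\beta_{\max}H$. The minimax number of calls per state–option pair needed for an $\varepsilon$-optimal policy is as follows.

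| A call reveals | Calls needed |
|---|---|
| the whole trajectory | $\tilde\Theta(DH^2/\varepsilon^2)$ |
| the length and the exit state | $\tilde\Theta(DH^2\Lambda/\varepsilon^2)$ |
| the exit state only | $\tilde\Theta(DH^2\Lambda^2/\varepsilon^2)$ |

The bounds match for $\gamma\ge1/2$ and $\varepsilon\le\min\{H/D,H/40\}$, given at least three states and two options. For primitive actions $D=H$, and the first row is the known rate. The last two rows are the main contribution. To our knowledge, no exact planning guarantee from exit states alone was previously available.

## 3 The Multi-Time Model

Fix a finite MDP with states $\mathcal S$, rewards in $[0,1]$ and discount $\gamma\in(0,1)$. Put $\lambda=1-\gamma=1/H$. Let $\mathcal O$ be a finite set of Markov options, each available in every state. Throughout, $\|\cdot\|$ is the maximum norm. Inequalities, products and squares of vectors are entrywise.

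An option has a termination function $\beta$, and its policy induces a transition matrix $P$ and an expected reward vector $r$. We omit the index $o$ when a single option is in view. Called in $s_0$, the option visits $s_1,s_2,\dots$ and stops on arrival in $s_t$, $t\ge1$, with probability $\beta(s_t)$. Its length $k$ is assumed finite almost surely.

Let $B=\operatorname{diag}(\beta)$ and $C=P(I-B)$, so that $C^t(s,s')=\Pr_s(s_t=s',\,k>t)$. In matrix form [6], the multi-time model is
$$\mathcal T_\gamma=\gamma(I-\gamma C)^{-1}PB,\qquad \mathcal R_\gamma=(I-\gamma C)^{-1}r. \tag{1}$$
The exit distribution $F(s,s')=\Pr_s(s_k=s')$ and the expected length are
$$F=(I-C)^{-1}PB,\qquad \kappa=(I-C)^{-1}\mathbf 1. \tag{2}$$
The expected-length model is $\mathcal T_\kappa(s,s')=\gamma^{\kappa(s)}F(s,s')$. Since the rows of $F$ sum to one, it carries the same information as the pair $(F,\kappa)$.

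The backup of a value function $V$ is $(\mathcal BV)(\cdot,o)=\mathcal R_{\gamma,o}+\mathcal T_{\gamma,o}V$. The optimal values over options satisfy $Q^*=\mathcal BV^*$ and $V^*=\max_oQ^*(\cdot,o)$, and they lie in $[0,H]$.

### 3.1 Learning from Option Calls

**Definition 1** (Option-Learning$_j$): *For $j\in\{0,1,2\}$, this is the following problem.*

INPUT: *$\gamma,\varepsilon,\delta$, and the functions $r_o$ and $\beta_o$, where $0<\beta_{\min}\le\beta_o(s)\le\beta_{\max}$. The matrices $P_o$ are unknown. The learner may adaptively call any option in any state. A call returns $(s_1,\dots,s_k)$ if $j=0$, returns $(k,s_k)$ if $j=1$, and returns $s_k$ if $j=2$.*

OUTPUT: *A policy $\pi:\mathcal S\to\mathcal O$ such that, with probability at least $1-\delta$, $V^\pi\ge V^*-\varepsilon$ in every state.*

No reward total is reported when $j=2$, because a total of constant rewards would be a clock. We write $L=1/\beta_{\min}$, so that $\Lambda=1+\lambda L$ and $H\Lambda=H+L$. The notation $\tilde O$ hides polylogarithmic factors in $|\mathcal S|,|\mathcal O|,H,L,1/\varepsilon,1/\delta$.

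### 3.2 Accumulated Error

The discount consumed by one call is
$$\phi=\mathbf 1-\mathcal T_\gamma\mathbf 1=\lambda\sum_{t\ge0}\gamma^tC^t\mathbf 1\ \ge\ \frac{\lambda}{1-\gamma(1-\beta_{\max})}=\frac1D. \tag{3}$$
Thus backups contract by the factor $1-1/D$, and $D$ is the horizon measured in decisions.

For a policy $\pi$, let $\mathcal T_\pi$ take its row $s$ from $\mathcal T_{\gamma,\pi(s)}$. For a function $f$ on $\mathcal S\times\mathcal O$, put $f_\pi(s)=f(s,\pi(s))$ and define
$$\|f\|_*=\max_\pi\big\|(I-\mathcal T_\pi)^{-1}|f_\pi|\big\|.$$
This norm is monotone in $|f|$. Adding $f$ to the option rewards changes the value of any policy by at most $\|f\|_*$. Moreover,
$$\|f\|\le\|f\|_*,\qquad \|\phi\|_*=1,\qquad \|\mathbf 1\|_*\le D,\qquad \|f\|_*\le\sqrt{D\,\|f^2\|_*}. \tag{4}$$
These follow, in order, from $(I-\mathcal T_\pi)^{-1}\ge I$, from $\phi_\pi=(I-\mathcal T_\pi)\mathbf 1$, from (3), and from Cauchy–Schwarz.

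## 4 Main Idea: Termination Odds Measure Time

An option that stops on one visit in ten to a state passes through that state nine times, on average, for each time it stops there. Exit frequencies therefore record where the option spends its time. Define
$$\rho=\frac{1-\beta}{\beta},\qquad K=\sum_{t\ge1}C^t,\qquad M=I+\lambda K.$$
Here $K(s,s')$ is the expected number of visits to $s'$ at times $1,\dots,k-1$. Comparing $K=(I-C)^{-1}P(I-B)$ with (2) gives
$$K(s,s')=F(s,s')\rho(s')\ \text{ whenever }\beta(s')>0,\qquad K\mathbf 1=\kappa-\mathbf 1. \tag{5}$$

### 4.1 Theory Results

There are three groups of results.

1. **Exact recovery.** Theorem 4.1 says when $\mathcal T_\gamma$ can be decoded. Corollary 4.2 gives a Bellman equation without $k$.
2. **Upper bounds.**
   - Lemma 4.3: $M^{-1}$ does not amplify errors.
   - Lemma 4.4: the accumulated variance is $O(H^2\Lambda^j)$.
   - Lemma 4.5: $M^{-1}$ can be applied using sampled exits.
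   - Lemma 4.6 and Theorem 4.7: the learning algorithm.
3. **Lower bounds.** Theorem 4.8 matches all three rates with one family of MDPs.

### 4.2 Result: Recovering the Multi-Time Model

**Theorem 4.1.** *Every option satisfies*
$$\mathcal T_\gamma=\gamma M^{-1}F,\qquad \mathcal R_\gamma=M^{-1}(I+K)r. \tag{6}$$
*Fix $\gamma$ and a termination function $\beta\not\equiv0$ that vanishes in exactly $z$ states. As $P$ ranges over the matrices for which the option terminates:*

*(a) $F$ determines $\mathcal T_\gamma$ if and only if $z=0$.*

*(b) $\mathcal T_\kappa$ determines $\mathcal T_\gamma$ if and only if $z\le1$.*

*In these cases $\mathcal R_\gamma$ is also determined, given $r$. If $F$ is invertible, then $\mathcal T_\kappa$ determines $\mathcal T_\gamma$ even when $\beta$ is unknown.*

*Proof.* Since $I-\gamma C=(I-C)+\lambda C$, we have the resolvent identity
$$M=(I-C)^{-1}(I-\gamma C). \tag{7}$$
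So $M$ is invertible, and multiplying (1) by $M$ gives (6).

For the positive claims it remains to recover $K$. If $z=0$, equation (5) gives every column from $F$. If $z=1$, it gives all columns but one, and the row sums $\kappa-\mathbf 1$ give the last. If $F$ is invertible, then $B$ is invertible by (2). Hence $z=0$ and $\rho=F^{-1}(\kappa-\mathbf 1)$.

For the converses, choose states $x,y$ with $\beta(x)=0<\beta(y)$. Let every state other than $x$, including $y$, move to $y$. Consider three behaviors at $x$:

1. Move to $y$ with probability $1/2$ and otherwise stay.
2. Move to $y$.
3. If $z\ge2$, move to a second state $x'$ with $\beta(x')=0$.

In each case every call exits at $y$, so $F$ is the same. The values of $\mathcal T_\gamma(x,y)$ are a common positive constant times $\gamma/(2-\gamma)$, $\gamma$ and $\gamma^2$, respectively. The first two differ, which proves (a).

Behaviors 1 and 3 both reach $y$ from $x$ in two expected steps, so they have the same $\kappa$ in every state. Their multi-time models differ because $\gamma(2-\gamma)<1$. This proves (b). $\square$

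This is consistent with the bias found in [2]. That bias arises when $\mathcal T_\kappa$ is substituted for $\mathcal T_\gamma$ row by row, whereas (6) combines rows from different start states.

**Corollary 4.2.** *If $\beta_{\min}>0$, then $Q^*$ is the unique solution of*
$$Q(s,o)=r_o(s)+\mathbb E_{s'\sim F_o(s,\cdot)}\Big[\gamma\max_{o'}Q(s',o')+\rho_o(s')\big(r_o(s')-\lambda Q(s',o)\big)\Big]. \tag{8}$$

*Proof.* Put $V=\max_oQ(\cdot,o)$. By (5) and (6), the right side minus the left side is $M(\mathcal BV-Q)$ for each option. It vanishes exactly when $Q=\mathcal BV$. $\square$

Equation (8) does not yet give an algorithm. With one state and one option, its right side has slope $\gamma-\lambda\rho$, so iterating it diverges when $\beta$ is small. Inserting an empirical $F$ into (6) can also produce negative transition weights. The next section handles this loss of monotonicity.

### 4.3 Results: Value Estimation and Planning

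Throughout this section we work in the setting of Definition 1.

**Lemma 4.3.** *We have $M^{-1}=I-J$ with $J\ge0$ and $J\mathbf 1\le\phi$. In particular, $\|M^{-1}\|\le2$. Also, $\kappa\le L$ and $\kappa\le H\Lambda\phi$.*

*Proof.* By (7), $M^{-1}=I-J$ with $J=\lambda\sum_{t\ge0}\gamma^tC^{t+1}$. Since $C^{t+1}\mathbf 1\le C^t\mathbf 1$, equation (3) gives $J\mathbf 1\le\phi\le\mathbf 1$.

Each step ends the call with probability at least $1/L$, so $\kappa\le L$. Finally, $M^{-1}\kappa=(I-\gamma C)^{-1}\mathbf 1=H\phi$. Hence $\kappa=H\phi+J\kappa\le(H+L)\phi$. $\square$

Given a table $Q$, let $V=\max_oQ(\cdot,o)$. One call of $o$ in $s$, with feedback of type $j$, yields the following number:
$$\begin{aligned}
Y_0(Q)&=\textstyle\sum_{t<k}\gamma^tr(s_t)+\gamma^kV(s_k),\\
Y_1(Q)&=r(s)+\gamma^k\rho(s_k)r(s_k)+\gamma^kV(s_k),\\
Y_2(Q)&=r(s)+\rho(s_k)\big(r(s_k)-\lambda Q(s_k,o)\big)+\gamma V(s_k).
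\end{aligned}$$
Set $M_0=M_1=I$ and $M_2=M$. Then, option by option,
$$\mathbb E\,Y_j(Q)-Q=M_j(\mathcal BV-Q). \tag{9}$$
For $j=0$ this is the definition of the backup. For $j=1$ it follows from $\mathcal T_\gamma\operatorname{diag}(\rho)=\sum_{t\ge1}\gamma^tC^t$. For $j=2$ it was shown in Corollary 4.2.

The next lemma adapts the total variance argument of [10].

**Lemma 4.4.** *Let $\sigma_j(s,o)$ be the standard deviation of $Y_j(Q^*)$. Then*
$$\|\sigma_j^2\|_*\le8H^2\Lambda^j.$$
*If $\|Q-Q^*\|\le u$, the standard deviation of $Y_j(Q)$ is at most $\sigma_j+\Lambda^{j/2}u$.*

*Proof.* Define
$$v(s,o)=\mathbb E\big[\gamma^k(V^*(s_k)-V^*(s))^2\big]+H^2\phi(s,o).$$
The last term of each $Y_j(Q^*)$ has variance at most $v$. For $j=2$, this holds because $\mathbb E(V^*(s_k)-V^*(s))^2\le v$. For $j\le1$, convexity gives
$$\big(\gamma^kV^*(s_k)-V^*(s)\big)^2\le\gamma^k\big(V^*(s_k)-V^*(s)\big)^2+(1-\gamma^k)H^2.$$

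Put $Z=H-V^*\in[0,H]^{\mathcal S}$. Rewards are nonnegative, so $\mathcal T_\gamma V^*\le V^*$ for every option. Hence $\mathcal T_\gamma Z\ge Z-H\phi$, and
$$v=\mathcal T_\gamma(Z^2)-2Z\,\mathcal T_\gamma Z+(1-\phi)Z^2+H^2\phi\ \le\ \mathcal T_\gamma(Z^2)-Z^2+3H^2\phi.$$
For every $\pi$, it follows that $(I-\mathcal T_\pi)^{-1}v_\pi\le-Z^2+3H^2$. Thus $\|v\|_*\le3H^2$.

The other random term of $Y_j(Q^*)$ has second moment at most $H^2\Lambda^j\phi$:

- For $j=0$, the moment is at most $H\,\mathbb E\sum_{t<k}\gamma^t=H^2\phi$.
- For $j=1$, it is at most $L\,\mathcal T_\gamma\rho\le LH\phi$.
- For $j=2$, we have $|r-\lambda Q^*|\le1$. The moment is at most $L\,F\rho\le L\kappa\le LH\Lambda\phi$, by Lemma 4.3.

So $\sigma_j^2\le2v+2H^2\Lambda^j\phi$, and (4) gives the first claim. The second follows from the pointwise bound $|Y_j(Q)-Y_j(Q^*)|\le\Lambda^{j/2}u$. $\square$

We now apply $M^{-1}$ without estimating $M$, at a cost per state that does not depend on $|\mathcal S|$. The iteration below need not contract in the maximum norm. We prove that it is stable in a separate weighted Euclidean norm for each start state. Repeated Polyak–Ruppert averaging [14] then gives accuracy in every coordinate.

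**Lemma 4.5.** *Fix an option, vectors $g,W$, and an integer $m\ge64\Lambda^j$. Let*
$$x=M_j^{-1}g+\mathcal T_\gamma W,\qquad b=\max\{\|x\|,\|W\|\}.$$
*From $O(m\log m)$ calls of type $j$ in each state, one can compute $\hat x$ such that*
$$\big(\mathbb E(\hat x(s)-x(s))^2\big)^{1/2}\le\frac{13\Lambda^{j/2}b}{\sqrt m}\qquad\text{for every }s.$$

*Proof.* For $j\le1$, average $m$ samples of $g(s)+\gamma^kW(s_k)$.

Let $j=2$, so that $Mx=g+\gamma FW$. Set $\eta=1/(8\Lambda^2)$ and $x_0=0$. In round $t$, draw a fresh exit $y\sim F(s,\cdot)$ for each $s$ and put
$$x_{t+1}(s)=(1-\eta)x_t(s)+\eta\big[g(s)+\gamma W(y)-\lambda\rho(y)x_t(y)\big].$$
The error $e_t=x_t-x$ satisfies
$$e_{t+1}=(I-\eta M)e_t+\eta\,\omega_t, \tag{10}$$
where $\omega_t$ has mean zero given the past. We have $|\gamma W-\lambda\rho x|\le\Lambda b$ and $\rho^2\le L\rho$, so (5) gives
$$\mathbb E[\omega_t(s)^2\mid\text{past}]\le2\Lambda^2b^2+2\lambda^2L\,(Ke_t^2)(s). \tag{11}$$

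*Step 1: a weighted norm.* Fix a state $s_0$ and let $c=1+1/(2L)$. Define the row vector
$$\mu=\sum_{t\ge0}c^tC^t(s_0,\cdot).$$
The rows of $cC$ sum to at most $1-1/(2L)$. Therefore
$$\mu\mathbf 1\le2L,\qquad \mu C\le\mu/c,\qquad \mu K\le2L\mu,\qquad K(s_0,\cdot)\le\mu. \tag{12}$$

Write $\langle f,f'\rangle_\mu=\sum_s\mu(s)f(s)f'(s)$, with seminorm $\|\cdot\|_\mu$. Cauchy–Schwarz within each row, together with (12) and $K\mathbf 1\le L$, gives
$$\|Cf\|_\mu\le\|f\|_\mu,\qquad \|Kf\|_\mu^2\le2L^2\|f\|_\mu^2.$$
Since $Kf=C(f+Kf)$, we have $\|Kf\|_\mu\le\|f+Kf\|_\mu$. Squaring shows that $\langle f,Kf\rangle_\mu\ge-\frac12\|f\|_\mu^2$. Consequently,
$$\langle f,Mf\rangle_\mu\ge\tfrac12\|f\|_\mu^2,\qquad \|Mf\|_\mu^2\le2\Lambda^2\|f\|_\mu^2. \tag{13}$$

*Step 2: stability.* Let $a_t=\mathbb E\|e_t\|_\mu^2$. By (11) and (12),
$$\mathbb E\|\omega_t\|_\mu^2\le4L\Lambda^2b^2+4\Lambda^2a_t.$$
Then (10) and (13) give
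$$a_{t+1}\le(1-\eta+6\eta^2\Lambda^2)a_t+4\eta^2L\Lambda^2b^2=\Big(1-\frac\eta4\Big)a_t+\frac\eta2Lb^2.$$
As $a_0\le2Lb^2$, induction gives $a_t\le2Lb^2$ for all $t$. By (12), $\mathbb E(Ke_t^2)(s_0)\le2Lb^2$. The algorithm does not depend on $s_0$, so this last bound holds in every state.

For a sequence $f=(f_t)$ of random vectors, define
$$N(f)=\sup_{t,s}\big(\mathbb Ef_t(s)^2\big)^{1/2}.$$
Equation (11) now gives $N(\omega)^2\le6\Lambda^2b^2$. The inequality $(Ke_t)^2\le L\,K(e_t^2)$ gives $N(\lambda Ke)^2\le2\Lambda^2b^2$. Rewrite (10) as
$$e_{t+1}=(1-\eta)e_t+\eta(\omega_t-\lambda Ke_t).$$
In each coordinate, $\omega_t$ and $\lambda Ke_t$ are orthogonal random variables. Minkowski's inequality and induction yield $N(e)\le\sqrt8\,\Lambda b\le3\Lambda b$.

*Step 3: averaging.* Let $(Af)_t=\frac1m\sum_{l=0}^{m-1}f_{t+l}$. The operator $A$ does not increase $N$. The $\omega_t$ are martingale differences, so $N(A\omega)\le\sqrt6\,\Lambda b/\sqrt m$.

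By linearity, $A^ie$ satisfies (10) with $A^i\omega$ in place of $\omega$. Summing that recursion over $m$ consecutive rounds gives
$$(A^{i+1}e)_t=M^{-1}\left[\frac{(A^ie)_t-(A^ie)_{t+m}}{\eta m}+(A^{i+1}\omega)_t\right].$$
Since $\|M^{-1}\|\le2$ and $\eta m\ge8$,
$$N(A^{i+1}e)\le\tfrac12N(A^ie)+2\sqrt6\,\Lambda b/\sqrt m.$$
For $p=\lceil\log_2\sqrt m\rceil$, we obtain
$$N(A^pe)\le(3+4\sqrt6)\Lambda b/\sqrt m\le13\Lambda b/\sqrt m.$$
Let $\hat x$ be term $0$ of $A^p$ applied to the sequence $(x_t)$. It is a fixed weighted average of $x_0,\dots,x_{p(m-1)}$, and its error is $(A^pe)_0$. $\square$

To obtain high-probability bounds we use medians. An estimate with root-mean-square error at most $w$ is within $2w$ of its target with probability at least $3/4$. By Hoeffding's inequality, the median of $\ell$ independent copies is within $2w$ except with probability $e^{-\ell/8}$. Below, every estimate is a coordinatewise median of this kind, computed from fresh calls.

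The outer loop uses the variance reduction and monotone updates of Sidford et al. [11].

**Lemma 4.6.** *Suppose we are given $u$ and $\bar Q$ with $\|\bar Q-Q^*\|\le u$. Using*
$$\tilde O\big(\Lambda^j(DH^2/u^2+D^3)\big)$$
*calls per state–option pair, one can compute $Q$ and $\pi$ such that, with probability at least $1-\delta$,*
$$\|Q-Q^*\|\le u/2\quad\text{and}\quad V^\pi\ge V^*-u/2.$$

*Proof.* The procedure takes $O(|\mathcal S||\mathcal O|D)$ medians. Choose $\ell=O(\log(|\mathcal S||\mathcal O|D/\delta))$. Each guarantee below holds conditionally on the earlier ones, so a union bound lets us assume that all hold. Let $\bar V=\max_o\bar Q(\cdot,o)$.

*Step 1: one accurate residual.* Estimate $\mathbb EY_j(\bar Q)-\bar Q$ by medians of means of $n$ calls. By (9) and Lemma 4.4, the result is
$$g=M_j(\mathcal B\bar V-\bar Q)+\zeta,\qquad |\zeta|\le\frac{2(\sigma_j+\Lambda^{j/2}u)}{\sqrt n}.$$
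Put $\xi=M_j^{-1}\zeta$, option by option. Lemma 4.3 gives $|\xi|\le|\zeta|+\|\zeta\|\phi$. By (4) and Lemma 4.4,
$$\|\xi\|_*\le2\|\zeta\|_*\le\frac{4\Lambda^{j/2}\big(H\sqrt{8D}+Du\big)}{\sqrt n}.$$
Choose $n=O(\Lambda^j(DH^2/u^2+D^2))$ so that this is at most $u/8$.

Consider the problem with the true transition models and option rewards $\mathcal R_\gamma+\xi$. Mark its backup and values with a tilde. Then $\|\tilde V^\pi-V^\pi\|\le u/8$ for every $\pi$, and $\|\tilde V^*-V^*\|\le u/8$.

*Step 2: cheap backups.* For every vector $U$,
$$\tilde{\mathcal B}U-\bar Q=M_j^{-1}g+\mathcal T_\gamma(U-\bar V).$$
If $\|U-V^*\|\le3u$, both the left side and $U-\bar V$ have norm at most $5u$. Lemma 4.5 with $m=O(\Lambda^jD^2)$ therefore estimates $\tilde{\mathcal B}U$ to within $\alpha=u/(32D)$. Subtracting $\alpha$ gives a table between $\tilde{\mathcal B}U-2\alpha$ and $\tilde{\mathcal B}U$.

*Step 3: monotone iteration.* Start from $U_0=\bar V-2u$, so that
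$$V^*-3u\le U_0\le\tilde V^*-7u/8.$$
Let $i^*=\lceil5D\rceil$. For $i=0,\dots,i^*$, let $Q_i$ be the table that Step 2 produces for $U_i$, and set
$$U_{i+1}(s)=\max\{U_i(s),\ \max_oQ_i(s,o)\}.$$
Whenever this strictly increases the value at $s$, store a maximizing option as $\pi(s)$.

By induction, $U_0\le U_i\le\tilde V^*$, so Step 2 applies in every round. By (3),
$$\|\tilde V^*-U_{i+1}\|\le(1-1/D)\|\tilde V^*-U_i\|+2\alpha.$$
Hence $\|\tilde V^*-U_{i^*}\|\le4ue^{-5}+u/16\le u/8$. In particular, the value has increased in every state, so $\pi$ is defined everywhere.

Let $U=U_{i^*+1}$. If the last increase at $s$ occurred in round $i$, then
$$U(s)=Q_i(s,\pi(s))\le(\tilde{\mathcal B}U_i)(s,\pi(s))\le(\tilde{\mathcal B}U)(s,\pi(s)).$$
Iterating this inequality gives $\tilde V^\pi\ge U\ge\tilde V^*-u/8$. Therefore $V^\pi\ge V^*-3u/8$.

Finally, $Q=Q_{i^*}$ satisfies
$$\|Q-Q^*\|\le2\alpha+\|\xi\|+\|U_{i^*}-V^*\|\le\frac u{16}+\frac u8+\frac u4<\frac u2.$$
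Step 1 and the $O(D)$ uses of Step 2 give the stated number of calls. $\square$

**Theorem 4.7.** *For $j\in\{0,1,2\}$ and $0<\varepsilon\le H$, Option-Learning$_j$ can be solved with*
$$\tilde O\left(|\mathcal S||\mathcal O|\,\Lambda^j\Big(\frac{DH^2}{\varepsilon^2}+D^3\Big)\right)$$
*calls and arithmetic operations. The first term dominates for $\varepsilon\le H/D$, and thus for every $\varepsilon\le1$.*

*Proof.* Start with $\bar Q=0$ and apply Lemma 4.6 with $u=H,H/2,H/4,\dots$. Stop after the first application with $u/2\le\varepsilon$. Every application has $u\ge\varepsilon$, and we divide $\delta$ equally among them. The work per call is polylogarithmic. The last claim uses $D\le H$. $\square$

**Unknown rewards.** The bound for $j=2$ also holds when $r$ is unknown and each call reports its undiscounted total reward along with its exit. In $Y_2$, replace $r(s)+\rho(s_k)r(s_k)$ by that total. The mean is unchanged, and the total has second moment at most
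$$\mathbb Ek^2\le2\,\mathbb E\sum_{t<k}(k-t)=2\,\mathbb E\sum_{t<k}\kappa(s_t)\le2L\kappa.$$
So Lemma 4.4 holds with a larger constant, and the algorithm uses $r$ nowhere else. We do not claim a matching lower bound for this variant.

### 4.4 Result: Matching Lower Bounds

**Theorem 4.8.** *Let $\gamma\ge1/2$, $|\mathcal S|\ge3$, $|\mathcal O|\ge2$, $\varepsilon\le H/40$ and $\delta\le1/4$. Fix any $0<\beta_{\min}\le\beta_{\max}\le1$ and $j\in\{0,1,2\}$. Every algorithm for Option-Learning$_j$ makes, on some instance, an expected number of calls at least*
$$(|\mathcal S|-2)(|\mathcal O|-1)\,\frac{DH^2\Lambda^j}{1600\,\varepsilon^2}\,\ln\frac1{2.4\delta}.$$
*This remains true if the algorithm is told every expected length $\kappa$ in advance.*

*Proof.* We use the following change-of-measure inequality [15, Lemma 1]. Suppose two instances differ only in the response law of one query, which is $\nu$ in the first and $\nu'$ in the second, with $\nu,\nu'$ mutually absolutely continuous. Suppose an adaptive algorithm stops almost surely, and some event about its output has probability at least $1-\delta$ in the first instance and at most $\delta$ in the second. Then, in the first instance, it makes that query at least $\ln(1/(2.4\delta))/\mathrm{KL}(\nu\|\nu')$ times in expectation.

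*The instances.* The states are $x_1,\dots,x_{|\mathcal S|-2}$ and $y_+,y_-$. The reward is $1$ in $y_+$ and $0$ elsewhere. Each option repeats its own primitive action. It terminates with probability $\beta_{\max}$ in each $x_i$ and $\beta_{\min}$ in $y_\pm$.

- From $y_\pm$, every action flips the sign with probability $\lambda/2$ and otherwise stays. The expected sign thus shrinks by a factor $\gamma$ per step.
- From $x_i$, action $o$ stays with probability $\gamma$ and moves to $y_\pm$ with probability $\lambda(1\pm\theta_{i,o})/2$.

Solving the Bellman equations gives
$$V^\pi(y_\pm)=\frac H2\pm\frac{H}{2(1+\gamma)},\qquad V^\pi(x_i)=\frac{\gamma H}{2(1+\gamma)}+\frac{\gamma H}{2(1+\gamma)^2}\,\theta_{i,\pi(x_i)}.$$
The coefficient of $\theta$ is at least $H/9$.

Let $\Delta=10\varepsilon/H\le1/4$. In the base instance, $\theta_{i,1}=\Delta$ and $\theta_{i,o}=0$ for $o\ne1$. For each $i$ and each $o\neq1$, define an alternative by changing $\theta_{i,o}$ to $2\Delta$. An $\varepsilon$-optimal policy must choose option $1$ at $x_i$ in the base instance, and option $o$ in the alternative. Only the query $(x_i,o)$ has a different response law.

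*Information in one call.* A call from $x_i$ reaches $\{y_+,y_-\}$ with probability
$$\frac{\lambda}{\lambda+\gamma\beta_{\max}}=\frac1D.$$
After arriving, it runs for $G$ further steps, where $\Pr(G=t)=\beta_{\min}(1-\beta_{\min})^t$ for $t\ge0$. The joint law of the arrival event, the time spent in $x_i$, and $G$ does not depend on $\theta$. In particular, all the instances have the same $\kappa$.

Given arrival and these times, the sign on arrival has mean $\theta$, and the sign at exit has mean $\theta\gamma^G$. Put
$$q=\mathbb E\gamma^G=\frac1{\gamma+\lambda L}\le\frac2\Lambda.$$
The divergence from a fair sign to a sign of mean $w$ is $-\frac12\ln(1-w^2)$, which is at most $w^2$ for $|w|\le1/2$. We compare $\theta=0$ with $\theta=2\Delta$ using the chain rule.

*Case $j=0$.* The only transition whose law changes is the choice of sign on arrival. So $\mathrm{KL}\le4\Delta^2/D$.

*Case $j=1$.* Revealing $G$ as well can only increase the divergence. So $\mathrm{KL}\le4\Delta^2\,\mathbb E\gamma^{2G}/D\le4\Delta^2q/D$.

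*Case $j=2$.* Given an exit in $\{y_+,y_-\}$, its sign has mean $\theta q$. So $\mathrm{KL}\le4\Delta^2q^2/D$.

In every case,
$$\mathrm{KL}\le\frac{16\Delta^2}{D\Lambda^j}=\frac{1600\,\varepsilon^2}{DH^2\Lambda^j}.$$
Apply the change-of-measure inequality to the event $\{\pi(x_i)=1\}$. Summing over the $(|\mathcal S|-2)(|\mathcal O|-1)$ alternatives gives the bound on the base instance. $\square$

Theorems 4.7 and 4.8 establish the table in Section 2. They count option calls, rather than primitive steps, and they assume that options can be started anywhere. They leave open whether the additive $D^3$ term can be removed when $\varepsilon>H/D$.

## 5 Navigation Example

Consider a drive option with two states, a road $x$ and an absorbing destination $y$. Each step reaches $y$ with an unknown probability. The option always stops in $y$. If it never stops on the road, every call exits at $y$, and exits say nothing about travel time.

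Now let it stop on the road with probability $\beta(x)>0$, and let $f=F(x,x)$ be the probability that a call ends there. Equations (5) and (6) give
$$\kappa(x)=1+\rho(x)f,\qquad \mathcal T_\gamma(x,y)=\frac{\gamma(1-f)}{1+(1-\gamma)\rho(x)f}.$$
Take $\gamma=0.9$, $\beta(x)=0.1$ and $f=1/2$. Without timing a single trip, the agent can deduce that calls last $5.5$ steps on average and that $\mathcal T_\gamma(x,y)=9/29\approx0.310$. The expected-length model holds the same information but reports $0.9^{5.5}/2\approx0.280$.

The same modification works for any set of options, including subgoal options whose termination probabilities are mostly zero.

**Corollary 5.1.** *Given any options as in Section 3, replace each $\beta$ by $\max\{\beta,1-\gamma\}$. For $\varepsilon\le1$, the exit states of*
$$\tilde O\left(\frac{|\mathcal S||\mathcal O|}{(1-\gamma)^3\varepsilon^2}\right)$$
*calls suffice to find, with probability at least $1-\delta$, a policy over the modified options whose value is at least $V^*-\varepsilon$. Here $V^*$ is the optimal value over the original options.*

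*Proof.* The modified options have $\Lambda\le2$ and $D\le H$, so Theorem 4.7 gives the number of calls.

It remains to check that raising $\beta$ cannot lower the optimal value, which is a form of the interruption principle [3, 6]. By (1), $Q^*$ is the fixed point of the map
$$Q(\cdot,o)\ \mapsto\ r_o+\gamma P_o\big[\beta_o\max_{o'}Q(\cdot,o')+(1-\beta_o)Q(\cdot,o)\big].$$
This map is a monotone $\gamma$-contraction and is nondecreasing in $\beta$. Its fixed point is therefore nondecreasing in $\beta$. $\square$

Thus at most one added interruption per horizon, on average, can replace the clock. The agent does not need to be told which stops were the added ones.

## References

[1] John Winder and David Abel. Brainstorm: Abstraction, hierarchies, and horizons. Working notes, 2018.

Proposes planning without $k$ and introduces the $\kappa$ model.

[2] David Abel, John Winder, Marie desJardins, and Michael Littman. The expected-length model of options. In *IJCAI*, pages 1951–1958, 2019.

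[3] Richard S. Sutton, Doina Precup, and Satinder Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112:181–211, 1999.

[4] Nakul Gopalan et al. Planning with abstract Markov decision processes. In *ICAPS*, 2017.

[5] Anna Harutyunyan, Will Dabney, Diana Borsa, Nicolas Heess, Rémi Munos, and Doina Precup. The termination critic. In *AISTATS*, 2019.

The closest use of the ratio in (5) in the options literature.

[6] Anna Harutyunyan, Peter Vrancx, Pierre-Luc Bacon, Doina Precup, and Ann Nowé. Learning with options that terminate off-policy. In *AAAI*, 2018.

Gives the matrix form (1) and monotonicity of value in $\beta$.

[7] Jacques Neveu. Potentiel markovien récurrent des chaînes de Harris. *Annales de l'Institut Fourier*, 22(2):85–130, 1972.

Develops the resolvent calculus to which (7) belongs.

[8] Darrell Duffie and Peter Glynn. Estimation of continuous-time Markov processes sampled at random time intervals. *Econometrica*, 72(6):1773–1808, 2004.

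[9] Flavia Barsotti, Yohann De Castro, Thibault Espinasse, and Paul Rochet. Estimating the transition matrix of a Markov chain observed at random times. arXiv:1405.0384, 2014.

Treats unobserved i.i.d. gaps, using known zeros of the transition matrix.

[10] Mohammad Gheshlaghi Azar, Rémi Munos, and Hilbert J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

[11] Aaron Sidford, Mengdi Wang, Xian Wu, Lin F. Yang, and Yinyu Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. In *NeurIPS*, 2018.

[12] Khimya Khetarpal, Zafarali Ahmed, Gheorghe Comanici, and Doina Precup. Temporally abstract partial models. In *NeurIPS*, 2021.

[13] Ronan Fruit and Alessandro Lazaric. Exploration–exploitation in MDPs with options. In *AISTATS*, 2017.

[14] Boris T. Polyak and Anatoli B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30(4):838–855, 1992.

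[15] Emilie Kaufmann, Olivier Cappé, and Aurélien Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17(1):1–42, 2016.
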